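\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dlim}{\xrightarrow{\cal L}}
\newcommand{\bphi}{{\boldsymbol\phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{{\rm tr}}
\newcommand{\tO}{\tilde O_p}

\begin{document}

\title{Confidence distributions for Gaussian autoregressive processes of growing order: two sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the order $p$ of a Gaussian autoregression may grow with the sample size $n$ before its large sample confidence distributions break down. The process has mean zero and zero initial values, its autoregressive and moving average coefficients decay geometrically, and $n^\eta\le p\le n^{1-\eta}$ for some $\eta>0$. With the innovation variance known or replaced by its maximum likelihood estimate, the asymptotic confidence density merges with the flat prior posterior in total variation if and only if $p=o(n^{2/3})$. When $p/n^{2/3}\to\infty$, it is asymptotically singular to the posterior under every prior. The Wald region loses its coverage at the same order. In contrast, the $\chi^2$ calibrated likelihood ratio region, with estimated variance and no Bartlett correction, has the right limiting coverage if and only if $p=o(n^{6/7})$. The limiting coverages at the critical orders are explicit.
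\vskip.2cm\noindent
{\it Keywords}: Confidence distributions, Autoregressive processes, Growing dimension, Implied prior, Wilks' theorem.
\end{abstract}

\section{Introduction}

Suppose that we have data from a parametric model and want a distribution for the unknown parameter. One route goes through a prior and Bayes' theorem. Another, due to Fisher (1930), inverts the sampling distribution of a statistic and leads to confidence distributions, see Schweder and Hjort (2016). Lindley (1958) asked when the two routes agree. This question may be phrased in terms of the implied prior of Pawitan and Lee (2021), which is the factor that turns the likelihood into the confidence density.

Larsson (2025), building on the first order case in Larsson (2024), studied Gaussian autoregressions of an arbitrary but fixed order $p$. He showed that the prior implied by the asymptotic confidence density is asymptotically flat, and he compared Wald and Bayes regions numerically. Here we ask how far the order can be raised. In his model, with geometrically decaying coefficients and $n^\eta\le p\le n^{1-\eta}$, we prove that the flat prior reproduces the confidence density exactly when $p=o(n^{2/3})$, and that no other prior extends this range. At the same order, the Wald region starts to undercover and the flat prior Bayes region starts to overcover. The likelihood ratio region lasts up to the order $n^{6/7}$, and no longer.

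Work on long autoregressions commonly assumes $p^3/n\to0$, see Berk (1974) and, for Wald tests of many restrictions, Gupta and Seo (2023). These papers allow more general innovations than we do. For likelihood ratio tests, Portnoy (1988) proved the $\chi^2$ approximation in exponential families when $p=o(n^{2/3})$. He et al (2021) showed that for a normal mean this condition is necessary, and that a Bartlett correction moves the exponent to $4/5$. Chardon et al (2026) find the boundary $2/3$ in logistic regression. The exponent $6/7$ exceeds all of these, although no correction is made. It is related to the observation of Daniels (1956) that partial serial correlations in circular models are approximately independent. Broersen and Wensink (1993) gave simulation based formulae for the residual variance of long autoregressive fits. We are not aware of earlier sharp thresholds for the regions or the implied prior considered here.

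Section 2 explains how we measure flatness, section 3 states the results and section 4 concludes. The proofs are collected in three appendices.

\section{Confidence distributions}

Let $c(\theta)$ be a confidence density for $\theta\in\mathbb R^p$ and let $L(\theta)$ be the likelihood. The implied prior is $c(\theta)/L(\theta)$, and in general it depends on the data. Proposition 1 of Larsson (2025) says that, for the asymptotic confidence density of an autoregression, $n^{-1}$ times the logarithm of this ratio tends to a constant. Such a statement is unaffected if the ratio is multiplied by a fixed positive function, and it does not tell whether confidences and posterior probabilities are close.

We compare them directly. By a prior we mean a non random $\sigma$-finite measure $\pi$ on $\mathbb R^p$. Put
\begin{equation}
\Delta(\pi)=\sup_E\left|\int_E c(\theta)\,d\theta-\frac{\int_E L\,d\pi}{\int L\,d\pi}\right|,\label{Delta}
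\end{equation}
with $\Delta(\pi)=1$ if either distribution is undefined. If $\Delta(\pi_n)\to0$ in probability, the priors $\pi_n$ reproduce all confidence statements in the limit. If $\Delta(\pi_n)\to1$, the two distributions end up on disjoint sets.

\section{The autoregressive model}

\subsection{Preliminaries}

As in Larsson (2025), we observe $y_1,\dots,y_n$ from
$$Y_t=\phi_1Y_{t-1}+\dots+\phi_pY_{t-p}+\eps_t,\qquad Y_t=0\ \text{ for }t\le0,$$
where the $\eps_t$ are independent $N(0,\sigma^2)$. In regression form, ${\bf y}={\bf X}\bphi+{\boldsymbol\eps}$ with $X_{tj}=y_{t-j}$. The maximum likelihood estimators are $\hat\bphi=({\bf X}'{\bf X})^{-1}{\bf X}'{\bf y}$ and $\hat\sigma^2=n^{-1}|{\bf y}-{\bf X}\hat\bphi|^2$.

The order $p$ and the true parameter $\bphi_0$ may depend on $n$. Write
$$a(z)=1-\sum_{j=1}^p\phi_{j0}z^j,\qquad \psi(z)=\frac1{a(z)}=\sum_{j\ge0}\psi_jz^j,\qquad \hat a(z)=1-\sum_{j=1}^p\hat\phi_jz^j.$$
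We assume that for some constants $\eta>0$, $K<\infty$ and $0<\rho<1$,
\begin{equation}
n^\eta\le p\le n^{1-\eta},\qquad |\phi_{j0}|\le K\rho^j,\qquad|\psi_j|\le K\rho^j\quad\text{for all }j.\label{ass}
\end{equation}
This covers white noise, and every fixed causal autoregression that is fitted with order $p$.

Below, $\int$ without a measure is the average over the unit circle. We shall see that $\hat\bphi$ is causal with probability tending to one. In that case the estimated asymptotic covariance matrix $\hat\Omega$ is given by $(\hat\Omega^{-1})_{jk}=\int z^{j-k}|\hat a|^{-2}$. Larsson's asymptotic confidence density $\tilde c(\bphi)$ is the density of $N(\hat\bphi,n^{-1}\hat\Omega)$.

\subsection{Confidence regions}

Consider the statistics
\begin{gather*}
Q=n(\hat\bphi-\bphi_0)'\hat\Omega^{-1}(\hat\bphi-\bphi_0),\qquad
W=\sigma^{-2}(\hat\bphi-\bphi_0)'{\bf X}'{\bf X}(\hat\bphi-\bphi_0),\\
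R=n\log\frac{|{\bf y}-{\bf X}\bphi_0|^2}{|{\bf y}-{\bf X}\hat\bphi|^2},
\end{gather*}
where $Q=\infty$ if $\hat\bphi$ is not causal. Each gives a region of nominal level $1-\alpha$, consisting of those $\bphi_0$ for which the statistic is at most the upper quantile $\chi^2_p(\alpha)$. For $Q$ this is the Wald region, which is also the highest density region of $\tilde c$. For $W$ it is the Bayes region under the flat prior on $\mathbb R^p$ with known variance. For $R$ it is the likelihood ratio region with unknown variance.

\begin{theorem}\label{thm1}
Assume (\ref{ass}). There are non random sequences, not depending on $\bphi_0$ or $\sigma^2$,
\begin{gather*}
\mu_Q=p+\frac{p^2}{n}+O\left(\frac{p^3}{n^2}\right),\qquad
\mu_W=p-\frac{p^2}{2n}+O\left(\frac{p^3}{n^2}\right),\\
\mu_R=p+\frac5{12}\frac{p^4}{n^3}+O\left(\frac{p^5}{n^4}\right),
\end{gather*}
such that each of $(Q-\mu_Q)/\sqrt{2p}$, $(W-\mu_W)/\sqrt{2p}$ and $(R-\mu_R)/\sqrt{2p}$ converges in distribution to $N(0,1)$.
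\end{theorem}
\begin{proof}
See Appendices 1 and 2.
\end{proof}

Let $\Phi$ be the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. Since $\chi_p^2(\alpha)=p+z_\alpha\sqrt{2p}+o(\sqrt p)$, we obtain the following.

\begin{corollary}
Assume (\ref{ass}) and fix $0<\alpha<1$. If $p^{3/2}/n\to\lambda\in[0,\infty]$ and $p^{7/2}/n^3\to\nu\in[0,\infty]$, the coverage probabilities of the Wald, Bayes and likelihood ratio regions tend to
$$\Phi\left(z_\alpha-\frac\lambda{\sqrt2}\right),\qquad\Phi\left(z_\alpha+\frac\lambda{\sqrt8}\right),\qquad\Phi\left(z_\alpha-\frac{5\nu}{12\sqrt2}\right),$$
respectively. Hence, under (\ref{ass}), the first two regions have limiting coverage $1-\alpha$ if and only if $p=o(n^{2/3})$, and the third if and only if $p=o(n^{6/7})$.
\end{corollary}

For example, with $p\sim n^{2/3}$ and nominal level 0.95, the three limits are about 0.83, 0.98 and 0.95. In a regression with fixed regressors the ranking is different: $W$ is exactly $\chi^2_p$, while $R$ has a bias of order $p^2/n$. In the autoregression, both the $p^2/n$ and the $p^3/n^2$ terms of the bias of $R$ vanish.

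The centering sequences do not depend on the parameters. Therefore, if $\chi^2_p(\alpha)$ is replaced by the exact quantile of the statistic under white noise, all three regions have limiting coverage $1-\alpha$ in the whole range (\ref{ass}).

\subsection{Implied non informative prior}

In (\ref{Delta}), we take the confidence density $\tilde c$ and the likelihood
$$L(\bphi)\propto\exp\{-|{\bf y}-{\bf X}\bphi|^2/(2\bar\sigma^2)\}.$$
As in Larsson (2025), $\bar\sigma^2$ is either $\sigma^2$ or $\hat\sigma^2$.

\begin{theorem}\label{thm2}
Assume (\ref{ass}) and $p^{3/2}/n\to\lambda\in[0,\infty]$. Let $\pi$ be the flat prior. Then, in probability,
$$\Delta(\pi)\to2\Phi(\lambda/\sqrt{12})-1\ \text{ if }\bar\sigma^2=\hat\sigma^2,\qquad
\Delta(\pi)\to2\Phi(\lambda/\sqrt3)-1\ \text{ if }\bar\sigma^2=\sigma^2.$$
\end{theorem}

One might hope that beyond this threshold the implied prior merely takes another shape. The next result excludes this. The priors may be improper, may have spikes, and may even depend on $\bphi_0$ and $\sigma^2$.

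\begin{theorem}\label{thm3}
Assume (\ref{ass}), take either choice of $\bar\sigma^2$, and let $\pi_n$ be any sequence of priors. If $\liminf p^{3/2}/n>0$, then $\liminf E\Delta(\pi_n)>0$. If $p^{3/2}/n\to\infty$, then $\Delta(\pi_n)\to1$ in probability.
\end{theorem}
\begin{proof}[Proofs]
See Appendix 3.
\end{proof}

The obstruction comes from the last $p$ observations. They make ${\bf X}'{\bf X}$ deviate from a Toeplitz matrix, whereas $\hat\Omega^{-1}$ is Toeplitz. The deviation is random, and a prior cannot compensate for it.

\section{Concluding remarks}

Under (\ref{ass}), the asymptotic confidence density is close to a posterior if and only if $p=o(n^{2/3})$, and then the flat prior will do. A confidence curve built from the likelihood ratio remains valid up to the order $n^{6/7}$.

We have not treated Larsson's finite sample confidence density or his bootstrap regions, nor priors on the variance. The constant $5/12$ is produced entirely by end effects, so it may change under other conventions for the initial values. Orders proportional to $n$ also remain open.

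\section*{Appendix 1: Proof of theorem 1 for white noise}

\subsection*{Notation}

By scale invariance we take $\sigma=1$. Put $\gamma=p/n$ and $\delta=\sqrt\gamma$. We decrease $\eta$ so that $\eta\le1/10$ and so that the orders $p\pm\lceil\log^2n\rceil$ also lie in $[n^\eta,n^{1-\eta}]$ for large $n$. Constants $C$ do not depend on $n$.

We write $X\prec b$ if $E|X|^m=O(n^\beta b^m)$ for all fixed $m\ge1$ and $\beta>0$. Such bounds may be added and multiplied. When they hold uniformly, they pass to maxima of polynomially many variables. If $X\prec\delta$, then $P(|X|>1/4)$ decays faster than any power of $n$. Similarly, $\tO(b)$ means $O_p(n^\beta b)$ for every $\beta>0$.

Power series are identified with their coefficient vectors. The norms $\|f\|_2$ and $\|f\|_\infty$ refer to the unit circle, and $\langle f_1,f_2\rangle=\int\bar f_1f_2$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We use two standard facts on trigonometric polynomials of degree $O(n)$. Keeping a block of consecutive coefficients multiplies the supremum norm by at most $C\log n$. Also, the supremum norm is at most twice the maximum over a grid of $Cn$ points.

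Let $\eps(z)=\sum_{t=1}^n\eps_tz^t$, so that $\|\eps\|_\infty\prec\sqrt n$. Let $[f]$ be the truncation of $f$ at degree $n$, and put $\|f\|_\eps^2=n^{-1}\|[f\eps]\|_2^2$. With $\eps_t=0$ for $t\le0$, the matrix of this form on polynomials of degree at most $p$ is
$$G_{jk}=n^{-1}\sum_{t=1}^n\eps_{t-j}\eps_{t-k},\qquad0\le j,k\le p.$$
Put $D=EG={\rm diag}(1-j/n)$ and $N=G-D$. Let $g_l=G_{0l}$, $T_{jk}=g_{|j-k|}$ and $u_i=\eps_{n+1-i}$. Then
\begin{equation}
G=T-J/n,\qquad J_{jk}=\sum_{i=1}^{\min(j,k)}u_iu_{i+|j-k|}.\label{J}
\end{equation}
Here $J=H'H$, where $H_{tj}=u_{j-t+1}$ for $1\le t\le j\le p$ and $H_{tj}=0$ otherwise.

\begin{lemma}\label{norms}
In the operator norms induced by $\|\cdot\|_2$ and by $\|\cdot\|_\infty$, we have $H\prec\sqrt p$, $J\prec p$, $I-D\prec\gamma$ and $N\prec\delta$.
\end{lemma}
\begin{proof}
The matrix $T-I$ acts as multiplication by $\sum_{|l|\le p}g_{|l|}z^l-1$, followed by truncation. The $g_l$ are uncorrelated, so at each point this multiplier is a centered Gaussian quadratic form with variance at most $(4p+2)/n$. Hence its supremum is $\prec\delta$. Likewise, $H$ and $H'$ act through the multipliers $\sum_{i\le p}u_iz^{\pm(i-1)}$, whose suprema are $\prec\sqrt p$. Finally, $I-D=EJ/n$ and $N=(T-I)-J/n+(I-D)$.
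\end{proof}

\subsection*{Expansion and fluctuations}

In the rest of this appendix, $\bphi_0=0$ and $h=\sum_j\hat\phi_jz^j$. Let $\Pi$ delete the constant term, and put $A=D^{-1}\Pi N$ and $h_k=A^k1$. By lemma \ref{norms}, $A\prec\delta$ in both norms, so $\|h_k\|_\infty\prec\delta^k$. The normal equations $\Pi G(1-h)=0$ read $h=A(1-h)$.

Let $\cal E$ be the event that the operator norm $\|A\|_\infty$ is at most $1/4$. Its complement has probability smaller than any power of $n$. On $\cal E$, we have $h=\sum_{k\ge1}(-1)^{k-1}h_k$ and $\|h\|_\infty\le1/3$, and
$$W/n=\langle Dh_1,h\rangle,\qquad Q/n=\|h+h^2+h^3+\cdots\|_2^2.$$
Thus $W/n$ is the sum of the \emph{terms} $(-1)^k\langle Dh_1,h_{k-1}\rangle$ of degree $k\ge2$. Similarly, $Q/n$ is a sum of terms $\pm\langle h_{k_1}\cdots h_{k_i},h_{k_{i+1}}\cdots h_{k_l}\rangle$ of degree $k_1+\dots+k_l$. Fix an integer $L\ge4/\eta$, and let $W_L/n$ and $Q_L/n$ collect the terms of degree at most $L$. On $\cal E$,
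\begin{equation}
|W-W_L|+|Q-Q_L|\le Cn\|A\|_\infty^{L+1}\prec n^{-1}.\label{rem}
\end{equation}

Let a dot denote differentiation with respect to $(\eps_1,\dots,\eps_n)$ in the direction of a unit vector $v$. Then
$$|\langle f_1,\dot Nf_2\rangle|=n^{-1}|\langle f_1v,[f_2\eps]\rangle+\langle f_1\eps,[f_2v]\rangle|
\le Cn^{-1}(\log n)\|\eps\|_\infty\|f_1\|_2\|f_2\|_\infty.$$
The product rule gives $\sup_v\|\dot h_k\|_2\prec n^{-1/2}\delta^{k-1}$. So the gradient of a term of degree $k$ has length $\prec n^{-1/2}\delta^{k-1}$. By the Gaussian Poincar\'e inequality, $n$ times a term of degree $k\ge3$ has variance $\prec n\delta^4=p\gamma$, which makes it $o(p)$.

The terms of degree two contribute $n\sum_{j=1}^pg_j^2(1-j/n)^{-i}$, with $i=1$ for $W$ and $i=2$ for $Q$. The difference from $n\sum_{j=1}^p g_j^2$ has gradient $\prec\gamma\sqrt p$, so its variance is also $o(p)$. Theorem 1 of Hong (1996), with the truncated kernel, gives
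$$(2p)^{-1/2}\sum_{j=1}^p\left\{ng_j^2/g_0^2-(1-j/n)\right\}\dlim N(0,1)$$
whenever $p\to\infty$ and $p/n\to0$. Since $g_0=1+O_p(n^{-1/2})$, the factor $g_0^{-2}$ may be dropped. As $Eng_j^2=1-j/n$, we conclude that
\begin{equation}
\frac{W-EW_L}{\sqrt{2p}}\dlim N(0,1),\qquad\frac{Q-EQ_L}{\sqrt{2p}}\dlim N(0,1).\label{clt}
\end{equation}

\subsection*{The expectations as integrals}

We convert pairings into integrals over polytopes, as Bryc et al (2006) did for random Toeplitz matrices.

A term of degree $k$ is, up to its sign, a sum of products of $k$ entries $N_{j_ij_i'}$, $i=1,\dots,k$, arranged along paths. Each summation index $j$ carries the weight $(1-j/n)^{-1}$. For $W$ there is one path, from 0 to 0. For $Q$ there is one path for each factor. It starts at 0 for the factors to the left in the inner product and ends at 0 for those to the right, and the free ends on the two sides have equal sums. In both cases the steps $d_i=j_i'-j_i$ determine the indices. They are subject only to $\sum_id_i=0$ and to the summation indices lying in $[1,p]$.

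Apply Wick's formula to such a product. A pairing of the $2k$ innovations splits the entries into $b$ cycles. Each cycle has length at least two, since $N$ is centered. Within a cycle $B$, one time index determines the others, and the pairing contributes only if $\sum_{i\in B}\pm d_i=0$. The signs record the directions in which the entries are traversed. For given steps, the contribution is $O(n^{-r})$, where $r=k-b\ge k/2$.

If some cycle has unequal signs, the $b$ cycle equations and $\sum d_i=0$ are linearly independent. There are then $O(p^{r-1})$ choices of steps, which contribute $O(1/n)$ in total.

The other pairings correspond to the permutations $\omega$ of $\{1,\dots,k\}$ without fixed points: the second innovation in entry $i$ is paired with the first in entry $\omega(i)$. Let $s_i$ be the index of the first innovation in entry $i$. We need $s_i\ge1$, $s_i+j_i\le n$ and $s_{\omega(i)}=s_i-d_i$. For a cycle $B$ with $\sum_{i\in B}d_i=0$ there are $n-\ell_B$ solutions, where
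\begin{equation}
\ell_B=\max_{i\in B}(s_i+j_i)-\min_{i\in B}s_i=O(p).\label{ell}
\end{equation}
This is a function of the steps alone. The steps run over a lattice of rank $r$. Rescale the summation indices by $p$ and call them $x_l$. The sum over the steps is then a Riemann sum of a Lipschitz function over a bounded convex set, and it equals
\begin{equation}
\gamma^r\int_{P_\omega}\frac{\prod_B\{1-\gamma\ell_B(x)\}}{\prod_l(1-\gamma x_l)}\,dx+O(1/n).\label{diagram}
\end{equation}
Here $P_\omega$ is defined by the cycle equations and $0<x_l\le1$, and $dx$ is normalized by the lattice. Summing over terms and permutations,
\begin{equation}
EW_L=nF_W(\gamma)+O(1),\qquad EQ_L=nF_Q(\gamma)+O(1),\label{mean}
\end{equation}
where $F_W$ and $F_Q$ are fixed functions that are analytic near zero. Let $F_W^0$ and $F_Q^0$ be the polynomials obtained when every integrand in (\ref{diagram}) is replaced by one. We identify them by means of an exactly solvable model.

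\subsection*{The part without end effects}

\begin{lemma}\label{bulk}
$F_W^0(\gamma)=1-e^{-\gamma}+O(\gamma^5)$ and $F_Q^0(\gamma)=e^\gamma-1+O(\gamma^5)$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a gamma process on the circle with unit scale, whose shape measure is $n$ times the uniform distribution. In this proof only, let $G_{jk}=n^{-1}\int z^{k-j}d\Gamma$, so that $D=I$. Define $h$ by $\Pi G(1-h)=0$, and put $W=n\langle h,Gh\rangle$ and $Q=n\|h/(1-h)\|_2^2$.

The joint cumulant of $m\ge2$ entries of $N=G-I$ is $(m-1)!\,n^{1-m}$ if their steps sum to zero, and it is zero otherwise. There are $(m-1)!$ cyclic permutations of $m$ objects. Hence (\ref{mean}) holds in this model with $F_W^0$ and $F_Q^0$ in place of $F_W$ and $F_Q$. At each point, the multiplier of $N$ is a centered integral of a Dirichlet kernel against $\Gamma/n$. Its $m$th cumulant is $O(\gamma^{m-1})=O(\delta^m)$. So $N\prec\delta$ as before, and (\ref{rem}) holds.

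Let $\alpha_j$ be the Verblunsky coefficients of the Dirichlet process $\Gamma/(nG_{00})$, which is independent of $G_{00}$. Put $\Theta=\prod_{j=0}^{p-1}(1-|\alpha_j|^2)$. The prediction error formula and the Bernstein--Szeg\H{o} identity $\int|1-h|^{-2}=1/\Theta$ (Simon, 2005, sections 1.5 and 1.7) give
$$W/n=G_{00}(1-\Theta),\qquad Q/n=\Theta^{-1}-1.$$

We claim that the $1-|\alpha_j|^2$ are independent Beta$(n,1)$. Take $m$ points on the circle with density proportional to $\prod_{i<j}|z_i-z_j|^\beta$. Independently, give them symmetric Dirichlet weights with parameter $\beta/2$. By Killip and Nenciu (2004, proposition 4.2), the variables $1-|\alpha_j|^2$, $0\le j\le m-2$, of this random measure are independent Beta$(\beta(m-j-1)/2,1)$. Now keep $n$ fixed, put $\beta=2n/m$ and let $m\to\infty$. (Nakano et al, 2025, study such limits on the real line.) By the inequalities of Hadamard and Jensen, the density of the points with respect to independent uniform points is at most $m^n$. By Hoeffding's inequality, their empirical distribution therefore tends to the uniform one in probability. Given the points, the random measure is a Dirichlet process whose parameter is $n$ times this empirical distribution. So it converges in distribution to $\Gamma/(nG_{00})$. Verblunsky coefficients are continuous at measures with infinite support, and the claim follows.

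Consequently, $W/n$ and $Q/n$ have bounded second moments, and
$$EW/n=1-(1+1/n)^{-p},\qquad EQ/n=(1-1/n)^{-p}-1.$$
By (\ref{rem}) and the Cauchy--Schwarz inequality on the complement of $\cal E$, we get $F_W^0(\gamma)=1-e^{-\gamma}+O(1/n)$ and $F_Q^0(\gamma)=e^\gamma-1+O(1/n)$. Choose $p=\lfloor n^{9/10}\rfloor$, so that $1/n=O(\gamma^{10})$. This identifies the Taylor coefficients.
\end{proof}

\subsection*{The end effects}

For $Q$, the only case with $r=1$ is $\omega=(12)$ in the term $\|h_1\|_2^2$. Its integrand is $1/(1-\gamma x)$. Hence $F_Q-F_Q^0=\gamma^2/2+O(\gamma^3)$, and
\begin{equation}
F_Q(\gamma)=\gamma+\gamma^2+O(\gamma^3).\label{FQ}
\end{equation}

For $W$ we need $r=1,2,3$. The path is $x_0=0,x_1,\dots,x_{k-1},x_k=0$. Entry $i$ goes from $x_{i-1}$ to $x_i$, and the sign is $(-1)^k$. If $\omega$ preserves $\{1,\dots,i\}$ for some $i<k$, then $x_i=0$ and $P_\omega$ is empty. By (\ref{ell}), $\ell_B$ for a cycle of length two is the largest endpoint of its two entries.

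For $r=1$, the integrand is $(1-\gamma x)/(1-\gamma x)=1$.

For $r=2$ there are four permutations. The permutation $(123)$, with inner points $x,y$, and $(14)(23)$, with inner points $x,y,x$, both have the integrand
$$\frac{1-\gamma\max(x,y)}{(1-\gamma x)(1-\gamma y)}$$
on the unit square. They cancel. The permutation $(132)$, with inner points $x,y$, and $(13)(24)$, with inner points $x,x+y,y$, both have the integrand
$$\frac{1-\gamma(x+y)}{(1-\gamma x)(1-\gamma y)}=1-\gamma^2xy+O(\gamma^3).$$
The former is integrated over the square with a minus sign, and the latter over $x+y\le1$ with a plus sign. The integral of $xy$ over the rest of the square is $5/24$. So $r=2$ contributes $5\gamma^4/24+O(\gamma^5)$ to $F_W-F_W^0$.

For $r=3$, the integrand is $1+\gamma e(x)+O(\gamma^2)$, where $e=\sum_lx_l-\sum_B\ell_B$. Table 1 lists all cases. For $k=4$ these are the six cycles of length four. For $k=5$ they are the eight transpositions other than $(12)$ and $(45)$, each combined with the two cycles on the remaining entries. For $k=6$ they are the ten products of three transpositions that preserve no initial segment. As an example, for $(1243)$ we may take $(s_1,\dots,s_4)=(0,-x,w-y,-y)$. The values of $s_i+x_{i-1}$ are then $0,0,w,w-y$, so $\ell_B=w+\max(x,y)$ and $e=\min(x,y)$.

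\begin{table}[htb]
\begin{center}\small
\begin{tabular}{llllr}
\hline
$k$&$\omega$&$x_1,\dots,x_{k-1}$&$e$&$24\int_{P_\omega} e\,dx$\\
\hline
4&(1234)&$x,y,w$&$x+y+w-x^*$&18\\
&(1243)&$x,y,w$&$\min(x,y)$&8\\
&(1342)&$x,y,w$&$\min(y,w)$&8\\
&(1432)&$x,y,w$&$\min(x,w)$&8\\
&(1324)&$x,y,w$&$2x_*$&12\\
&(1423)&$x,y,w$&$\min(x+w,y)$&11\\
\hline
5&(23)&$x,w,x,y$&$2\min(x,w)+\min(x,y)$&24\\
&(34)&$y,x,w,x$&$2\min(x,w)+\min(x,y)$&24\\
&(15)&$w,x,y,w$&$x+y+w-x^*+2x_*$&30\\
&(13)&$w,x+w,x,y$&$\min(x,y)+\min(w,y)$&6\\
&(35)&$y,x,x+w,w$&$\min(x,y)+\min(w,y)$&6\\
&(14)&$w,y,x+w,x$&$\min(x+w,y)+\min(w,y)$&8\\
&(25)&$x,x+w,y,w$&$\min(x+w,y)+\min(w,y)$&8\\
&(24)&$x,w,y+w-x,y$&$3x_*$&12\\
\hline
6&(16)(25)(34)&$x,y,w,y,x$&$\min(x,y)+\min(y,w)$&16\\
&(16)(23)(45)&$x,y,x,w,x$&$\min(x,y)+\min(x,w)$&16\\
&(16)(24)(35)&$x,y,y+w-x,w,x$&$2x_*$&8\\
&(15)(23)(46)&$x,y,x,x+w,w$&$\min(x,y)$&3\\
&(13)(26)(45)&$w,x+w,x,y,x$&$\min(x,y)$&3\\
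&(15)(26)(34)&$x,x+w,y,x+w,w$&$\min(x+w,y)$&5\\
&(13)(25)(46)&$x,x+w,w,y+w,y$&$\min(x,y)$&2\\
&(14)(26)(35)&$w,x+w,y+w,y,x$&$\min(x,y)$&2\\
&(15)(24)(36)&$x,y,y+w,x+w,w$&$\min(x,y)$&2\\
&(14)(25)(36)&$x,y,w,w-x,w-y$&$x_*$&1\\
\hline
\end{tabular}
\caption{End effects for $r=3$. The integrals are over all $(x,y,w)$ for which the listed points lie in $[0,1]$. The smallest and largest listed points are $x_*$ and $x^*$. For $k=5$ only the transposition is shown, and $e$ is summed over the two cycles of length three.}
\end{center}
\end{table}

The three groups in Table 1 sum to 65, 118 and 58. So $r=3$ contributes $(65-118+58)\gamma^4/24=5\gamma^4/24$, up to $O(\gamma^5)$. All $r\ge4$ contribute $O(\gamma^5)$. With lemma \ref{bulk},
\begin{equation}
F_W(\gamma)=1-e^{-\gamma}+\tfrac5{12}\gamma^4+O(\gamma^5).\label{FW}
\end{equation}

Define $\mu_Q=nF_Q(\gamma)$, $\mu_W=nF_W(\gamma)$ and $\mu_R=-n\log\{1-F_W(\gamma)\}$. By (\ref{FQ}) and (\ref{FW}), these have the stated expansions. The claims for $Q$ and $W$ follow from (\ref{clt}) and (\ref{mean}). Finally, since $g_0=1+O_p(n^{-1/2})$,
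\begin{equation}
R=-n\log\left(1-\frac W{ng_0}\right)=\mu_R+\{1+o_p(1)\}(W-\mu_W)+O_p(\delta\sqrt p),\label{R}
\end{equation}
which gives the claim for $R$.

\section*{Appendix 2: Proof of theorem 1 in general}

Let ${\cal P}_m$ be the real span of $z,\dots,z^m$, and put $V=\psi{\cal P}_p$. Column $j$ of $\bf X$ is $[z^j\psi\eps]$. Hence
$$h=\psi\sum_{j=1}^p(\hat\phi_j-\phi_{j0})z^j$$
minimizes $\|1-f\|_\eps$ over $f\in V$, and $\hat a=a(1-h)$. Moreover,
$$\hat\sigma^2=\|1-h\|_\eps^2,\qquad W/n=\|h\|_\eps^2=g_0-\hat\sigma^2,\qquad Q/n=\int\frac{|h|^2}{|1-h|^2},$$
where the last identity holds when $\|h\|_\infty<1$.

Put $q=\lceil\log^2n\rceil$. Superscripts $\pm$ denote the white noise quantities of order $p\pm q$, computed from the same innovations. We squeeze $V$ between ${\cal P}_{p-q}$ and ${\cal P}_{p+q}$. Let $a_q$ and $\psi_q$ be the truncations of $a$ and $\psi$ at degree $q$. Then
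$$\psi a_q{\cal P}_{p-q}\subset V,\qquad\psi_qaV\subset{\cal P}_{p+q}.$$
By (\ref{ass}), the multipliers $\psi a_q$ and $\psi_qa$ are $1+O(\rho^q)$ uniformly on the circle. We always have $\|f\|_\eps\le n^{-1/2}\|\eps\|_\infty\|f\|_2$, and on the three spaces $\|f\|_\infty\le C\sqrt p\|f\|_2$. Therefore the multipliers cause errors that, relative to $\|f\|_2$ and in all three norms, are smaller than any power of $n$. We call such errors negligible.

By lemma \ref{norms} at order $p+q$, there is $\zeta\prec\delta$ such that
\begin{equation}
\left|\,\|f\|_\eps^2-\|f\|_2^2\right|\le\zeta\|f\|_2^2\qquad\text{on }{\cal P}_{p+q}\text{ and on }V.\label{iso}
\end{equation}
In particular, $\|h\|_2=O_p(1)$. Apply Pythagoras' theorem to $\psi_qah\in{\cal P}_{p+q}$, and compare $h$ with the competitor $\psi a_qh^-\in V$. Up to negligible errors, this gives
$$n\|h-h^+\|_\eps^2=W^+-W\le W^+-W^-.$$
The right hand side is nonnegative. By (\ref{rem}) and (\ref{mean}), its expectation on ${\cal E}^+\cap{\cal E}^-$ is $O(q)$. Markov's inequality and (\ref{iso}) yield
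\begin{equation}
W=W^++O_p(q),\qquad\|h-h^+\|_2=\tO(n^{-1/2}),\qquad\|h\|_\infty=\tO(\delta).\label{close}
\end{equation}
The last bound shows that $\hat\bphi$ is causal with probability tending to one. Next,
$$(Q-W)/n=\int|h|^2\left(|1-h|^{-2}-1\right)+\left(\|h\|_2^2-\|h\|_\eps^2\right).$$
As a function of $h$, the integrand has gradient $O(|h|^2)$. So by (\ref{iso}) and (\ref{close}), replacing $h$ by $h^+$ changes the right hand side by $\tO(\delta^2n^{-1/2})$. Thus
$$Q-W=Q^+-W^++\tO(\delta\sqrt p).$$
It follows that $W-W^+$ and $Q-Q^+$ are $o_p(\sqrt p)$. Passing from order $p+q$ to order $p$ changes $\mu_W$ and $\mu_Q$ by $O(q)=o(\sqrt p)$. This proves the claims for $W$ and $Q$, and (\ref{R}) applies without change.

\section*{Appendix 3: Proofs of theorems 2 and 3}

\subsection*{The two precision matrices}

Put $\lambda_n=p^{3/2}/n=\gamma\sqrt p$. Let $\kappa=0$ if $\bar\sigma^2=\hat\sigma^2$ and $\kappa=1$ if $\bar\sigma^2=\sigma^2$. Fix a non random orthonormal basis of $V$. We represent $\bphi$ by the coordinate vector $x$ of $\sqrt n\,\psi\sum_j(\phi_j-\phi_{j0})z^j$, and $\hat\bphi$ by $\hat x$. Let $S$ and $M$ be the matrices of the quadratic forms
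$$S(f)=\int\frac{|f|^2}{|1-h|^2},\qquad M(f)=S(f)-\|f\|_\eps^2/\bar\sigma^2.$$
In these coordinates, the confidence distribution is $N(\hat x,S^{-1})$. The flat prior posterior is $N(\hat x,(S-M)^{-1})$. By Appendix 2,
\begin{equation}
\|S-I\|+\|M\|=\tO(\delta),\qquad|\hat x|^2=p\{1+o_p(1)\}.\label{op}
\end{equation}
Row and column 0 of $J$ in (\ref{J}) vanish, and we drop them when convenient.

\begin{lemma}\label{M}
We have $\|J/n+\kappa\gamma I\|_F^2=\{2/3+2\kappa+o_p(1)\}\lambda_n^2$. For a suitable choice of the basis,
$$\|M-J/n-\kappa\gamma I\|_F=o_p(1+\lambda_n).$$
\end{lemma}
\begin{proof}
By (\ref{J}),
$$E\|J\|_F^2=\sum_j(j^2+2j)+\sum_{j\ne k}\min(j,k)\sim2p^3/3.$$
The gradient of $\|J\|_F$ has length at most $2\sqrt p\|H\|\prec p$. So the Poincar\'e inequality gives $\|J\|_F^2/p^3\to2/3$ in probability. Also, $\tr J/p^2\to1/2$ in probability. The first claim follows.

For the second claim, begin with white noise and the basis $z,\dots,z^p$. Extend $S$ to a Toeplitz matrix with indices $0,\dots,p$. When $\|h\|_\infty<1$, we have $S(1-h)=1$, because $1/(1-h)$ is analytic in the disc. The normal equations give $G(1-h)=\hat\sigma^2 1$. Hence the symmetric Toeplitz matrix $U=T-\hat\sigma^2S$ satisfies
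$$U1=Uh-Jh/n.$$
The multiplier of $U$ has $L^2$ norm at most $\sqrt2\|U1\|_2$, so $\|Uh\|_2\le\sqrt2\|U1\|_2\|h\|_\infty$. Therefore $\|U1\|_2=\tO(\gamma\delta)$, and
$$\|U\|_F\le\sqrt{2(p+1)}\,\|U1\|_2=o_p(\lambda_n).$$
For $\kappa=0$, we have $M=(J/n-U)/\hat\sigma^2$. For $\kappa=1$, we have $M=J/n-U+(1-\hat\sigma^2)S$. Since $1-\hat\sigma^2=\gamma\{1+o_p(1)\}+O_p(n^{-1/2})$, the claim holds in both cases.

In general, orthonormalize $\psi a_qz^j$, $1\le j\le p-q$, and complete to a basis of $V$. The first $p-q$ basis vectors differ negligibly from the $z^j$. Compare the leading $(p-q)\times(p-q)$ blocks of $M$ and $M^+$. Apart from negligible errors, they differ in two ways. One difference is the Toeplitz matrix of $|1-h|^{-2}-|1-h^+|^{-2}$. The other comes from a change of size $O_p(q/n)$ in $\bar\sigma^2$. By (\ref{close}), both have Frobenius norm $\tO(\delta)$. The remaining $q$ rows and columns of $M-J/n-\kappa\gamma I$ also have Frobenius norm $\tO(\delta)$, by (\ref{op}) and lemma \ref{norms}. The white noise case completes the proof.
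\end{proof}

\subsection*{Proof of theorem 2}

Let $\lambda<\infty$, and let $\theta_i$ be the eigenvalues of $S^{-1/2}MS^{-1/2}$. Given the data, draw $x$ from the confidence distribution. The log ratio of the posterior density to the confidence density is then distributed as
$$\Lambda=\tfrac12\sum_i\{\theta_iZ_i^2+\log(1-\theta_i)\},$$
with independent standard normal $Z_i$. By (\ref{op}) and lemma \ref{M}, $\max|\theta_i|\to0$ and $\frac12\sum\theta_i^2\to v=(1/3+\kappa)\lambda^2$ in probability. By Lyapunov's theorem, the conditional distribution of $\Lambda$ tends to $N(-v/2,v)$. Hence
$$\Delta(\pi)=E\{(1-e^\Lambda)_+\mid{\bf y}\}\to2\Phi(\sqrt v/2)-1.$$
The case $\lambda=\infty$ is contained in theorem \ref{thm3}.

\subsection*{Proof of theorem 3}

We first show that $J$ is very unlikely to be close to any given matrix.

\begin{lemma}\label{ball}
For every $\beta>0$ there are $\tau>0$ and events ${\cal G}_0$ such that for large $n$, $P({\cal G}_0)\ge1-\beta$ and
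$$\sup_{J_0}P\left({\cal G}_0,\ \|J-J_0\|_F\le\tau p^{3/2}\right)\le15^{-p}.$$
\end{lemma}
\begin{proof}
Let $m=\lfloor p/3\rfloor$. Consider the entries $J_{k+l,k}=\sum_{i\le k}u_iu_{i+l}$ with $1\le k\le m\le l<2m$. They form a vector ${\cal K}(u_{m+1},\dots,u_{3m})'$, where the matrix $\cal K$ depends only on $u_1,\dots,u_m$. Let ${\cal K}_k$ consist of the $m$ rows with a given $k$. The entries of ${\cal K}_k{\cal K}_k'$ have second moments at most $3m^2$ on the diagonal and at most $m$ elsewhere. Hence
$$E\|{\cal K}'{\cal K}\|_F\le\sum_kE\|{\cal K}_k{\cal K}_k'\|_F\le2m^{5/2}.$$
Moreover, $\tr({\cal K}'{\cal K})=m\sum_{i\le m}(m+1-i)u_i^2=m^3\{1/2+o_p(1)\}$.

Let ${\cal G}_0$ be the event that $\tr({\cal K}'{\cal K})\ge m^3/3$ and $\|{\cal K}'{\cal K}\|_F\le4m^{5/2}/\beta$. The eigenvalues of ${\cal K}'{\cal K}$ below $m^2/12$ sum to at most $m^3/6$. So on ${\cal G}_0$, the Cauchy--Schwarz inequality shows that at least $m_1=\lceil(\beta/24)^2m\rceil$ eigenvalues are at least $m^2/12$.

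Condition on $u_1,\dots,u_m$ and project on the $m_1$ leading left singular vectors of $\cal K$. The projection is Gaussian with density at most $(2\pi m^2/12)^{-m_1/2}$. A ball of radius $t$ in $\mathbb R^{m_1}$ has volume at most $(2\pi et^2/m_1)^{m_1/2}$. The probability in the lemma is therefore at most $(C\tau/\beta)^{m_1}$, and it remains to choose $\tau$ small.
\end{proof}

Assume $\liminf\lambda_n>0$ and fix $0<\beta<1/4$. Let $\cal G$ be the part of ${\cal G}_0$ on which $\hat\bphi$ is causal and
$$\|S^{-1}-I\|\le1/4,\qquad|\hat x|^2\le2p,\qquad\|M-J/n-\kappa\gamma I\|_F\le\tau\lambda_n/4.$$
By (\ref{op}) and lemma \ref{M}, $P({\cal G})\ge1-2\beta$ for large $n$.

We construct two data sets and two parameter values. Draw ${\bf y}_1$ from $P(\cdot\mid{\cal G})$, and then draw $\xi$ from $N(\hat x,S^{-1}-I/2)$, computed from ${\bf y}_1$. Given $({\bf y}_1,\xi)$, draw three independent objects: ${\bf y}_2$ from the conditional distribution of ${\bf y}_1$ given $\xi$, and $x_1,x_2$ from $N(\xi,I/2)$. In each of the four pairs $({\bf y}_i,x_j)$, the data follow $P(\cdot\mid{\cal G})$ and the parameter follows the confidence distribution for those data.

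Next we show that the two data sets have different end effects. The density of $\xi$ given ${\bf y}_1$ is at most one. With probability tending to one, $\xi$ lies in the ball of radius $3\sqrt p$ around zero, whose volume is at most $13^p$. So with probability tending to one, the marginal density of $\xi$, evaluated at $\xi$, is at least $14^{-p}$. In that case, Bayes' formula shows that the conditional distribution of ${\bf y}_2$ is bounded by $14^pP(\cdot\mid{\cal G})$. Let subscripts indicate the data set. Lemma \ref{ball} with $J_0=J_1$ gives $P(\|J_1-J_2\|_F>\tau p^{3/2})\to1$, and thus
\begin{equation}
P(\|M_1-M_2\|_F\ge\tau\lambda_n/2)\to1.\label{apart}
\end{equation}

Let $f_n$ be the density of the absolutely continuous part of $\pi_n$. The log ratio of the absolutely continuous part of the posterior to the confidence density has the form
$$\Lambda({\bf y},x)=\log f_n(x)+b({\bf y})+\tfrac12(x-\hat x)'M(x-\hat x).$$
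We put $\Lambda=-\infty$ if the posterior is undefined. Write $\Lambda_{ij}=\Lambda({\bf y}_i,x_j)$ and $P_n(t)=P(|\Lambda_{11}|\le t)$. When all $\Lambda_{ij}$ are finite, both $f_n$ and $b$ cancel from $\Lambda_{11}-\Lambda_{12}-\Lambda_{21}+\Lambda_{22}$, which then equals
$$\Xi=\tfrac12\sum_{i,j=1}^2(-1)^{i+j}(x_j-\hat x_i)'M_i(x_j-\hat x_i).$$
Given $(\xi,{\bf y}_1,{\bf y}_2)$, this is a quadratic polynomial in Gaussian variables, with variance at least $\|M_1-M_2\|_F^2/4$. By Carbery and Wright (2001), every such polynomial satisfies $P(|\Xi|\le t)\le Ct^{1/2}(E\Xi^2)^{-1/4}$, with an absolute constant $C$.

Given $\xi$, the four objects ${\bf y}_1,{\bf y}_2,x_1,x_2$ are independent, and the two of each kind have the same distribution. Two applications of the Cauchy--Schwarz inequality, followed by Jensen's inequality in $\xi$, show that all four $|\Lambda_{ij}|$ are at most $t$ with probability at least $P_n(t)^4$. With (\ref{apart}), we obtain
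\begin{equation}
P_n(t)^4\le P(|\Xi|\le4t)\le C\left(\frac t{\tau\lambda_n}\right)^{1/2}+o(1).\label{box}
\end{equation}

Finally, put $\bar\Delta=E\{\Delta(\pi_n)\mid{\cal G}\}$. We have $\bar\Delta=E(1-e^{\Lambda_{11}})_+$ and $Ee^{\Lambda_{11}}\le1$. Hence, for every $t>0$,
$$2\bar\Delta\ge E|1-e^{\Lambda_{11}}|\ge(1-e^{-t})\{1-P_n(t)\},\qquad1-\bar\Delta\le P_n(t)+2e^{-t}.$$
For a small fixed $t$, (\ref{box}) gives $\limsup P_n(t)\le1/2$, and the first inequality yields $\liminf E\Delta(\pi_n)>0$. If $\lambda_n\to\infty$, then $P_n(t)\to0$ for every $t$. The second inequality then gives $\limsup E\{1-\Delta(\pi_n)\}\le2e^{-t}+2\beta$. Letting $t\to\infty$ and $\beta\to0$ completes the proof.

\section*{References}

Berk, K. N. (1974) ``Consistent autoregressive spectral estimates,'' \emph{Annals of Statistics}, 2, 489-502.
\\[1.4mm]
Broersen, P. M. T., and Wensink, H. E. (1993) ``On finite sample theory for autoregressive model order selection,'' \emph{IEEE Transactions on Signal Processing}, 41, 194-204.
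\\[1.4mm]
Bryc, W., Dembo, A., and Jiang, T. (2006) ``Spectral measure of large random Hankel, Markov and Toeplitz matrices,'' \emph{Annals of Probability}, 34, 1-38.
\\[1.4mm]
Carbery, A., and Wright, J. (2001) ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Mathematical Research Letters}, 8, 233-248.
\\[1.4mm]
Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026) ``Beyond modern asymptotics for log-likelihood ratios in logistic regression,'' arXiv:2608.02507.
\\[1.4mm]
Daniels, H. E. (1956) ``The approximate distribution of serial correlation coefficients,'' \emph{Biometrika}, 43, 169-185.
\\[1.4mm]
Fisher, R. A. (1930) ``Inverse probability,'' \emph{Proceedings of the Cambridge Philosophical Society}, 26, 528-535.
\\[1.4mm]
Gupta, A., and Seo, M. H. (2023) ``Robust inference on infinite and growing dimensional time-series regression,'' \emph{Econometrica}, 91, 1333-1361.
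\\[1.4mm]
He, Y., Meng, B., Zeng, Z., and Xu, G. (2021) ``On the phase transition of Wilks' phenomenon,'' \emph{Biometrika}, 108, 741-748.
\\[1.4mm]
Hong, Y. (1996) ``Consistent testing for serial correlation of unknown form,'' \emph{Econometrica}, 64, 837-864.
\\[1.4mm]
Killip, R., and Nenciu, I. (2004) ``Matrix models for circular ensembles,'' \emph{International Mathematics Research Notices}, 2004, 2665-2701.
\\[1.4mm]
Larsson, R. (2024) ``Confidence distributions for the autoregressive parameter,'' \emph{The American Statistician}, 78, 58-65.
\\[1.4mm]
Larsson, R. (2025) ``Confidence distributions for the parameters in an autoregressive process,'' arXiv:2503.07064.
\\[1.4mm]
Lindley, D. V. (1958) ``Fiducial distributions and Bayes' theorem,'' \emph{Journal of the Royal Statistical Society B}, 20, 102-107.
\\[1.4mm]
Nakano, F., Trinh, H. D., and Trinh, K. D. (2025) ``The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes,'' preprint.
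\\[1.4mm]
Pawitan, Y., and Lee, Y. (2021) ``Confidence as likelihood,'' \emph{Statistical Science}, 36, 509-517.
\\[1.4mm]
Portnoy, S. (1988) ``Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity,'' \emph{Annals of Statistics}, 16, 356-366.
\\[1.4mm]
Schweder, T., and Hjort, N. L. (2016) \emph{Confidence, Likelihood, Probability}, New York: Cambridge University Press.
\\[1.4mm]
Simon, B. (2005) \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, Providence: American Mathematical Society.

\end{document}
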